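# Geometric approximation of positive functions by reciprocals of polynomials on the half-line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reciprocal of a polynomial with simple roots can be applied to a matrix by solving independent linear systems. We determine the positive continuous functions $f$ for which such reciprocals approximate $1/f$ at a geometric rate on $[0,\infty)$, or equivalently on all positive semidefinite Hermitian matrices. This settles, for positive functions, the characterization problem left open by Meinardus, Reddy, Taylor and Varga in 1972. The criterion is a growth condition on polynomial hulls of the sublevel sets of $f$. Its Green function analogue is necessary and guarantees an error $e^{-cn/\log n}$ in degree $n$, and we show that this logarithm cannot be removed. Finally, when $f$ has nonnegative Taylor coefficients and $\log f$ is regularly varying with index $\rho>0$, we compute the optimal rate. It equals Schönhage's constant $1/3$ when $\rho=1$.

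**Keywords.** Matrix functions, parallel computing, reciprocals of polynomials, geometric convergence, entire functions, Green function.

## 1. Introduction

Let $A$ be a positive semidefinite Hermitian matrix. The solutions of many diffusion and elliptic problems have the form $f(A)^{-1}b$, with for instance $f(x)=e^x$ or $f(x)=\cosh\sqrt x$. If $f$ is replaced by a polynomial of degree $n$ with simple roots, partial fractions reduce the computation to $n$ shifted systems which can be solved simultaneously. Hecht, Kaber, Perrin, Plagne and Salomon [6] analyze this method for the Taylor sections of $e^x$. Its error is at most $2^{-n}$ whatever the size and the norm of $A$, by a lemma of Cody, Meinardus and Varga [4]. We ask which functions admit a method of this kind, and at which rate.

Throughout the paper, $f:[0,\infty)\to(0,\infty)$ is continuous and nonconstant. We set
$$\lambda_n(f):=\inf_p\ \sup_{x\ge0}\left|\frac1{f(x)}-\frac1{p(x)}\right|,$$
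where $p$ ranges over the polynomials of degree at most $n$ which are positive on $[0,\infty)$. We say that $f$ *has geometric convergence* if $\limsup\lambda_n(f)^{1/n}<1$.

For polynomial approximation on a compact interval, Bernstein's theorem identifies geometric convergence with analyticity. Meinardus, Reddy, Taylor and Varga [8] sought the corresponding theorem for $\lambda_n$. They proved that geometric convergence forces $f$ to be entire, with
$$\max_{\mathcal E(r,s)}|f|\le\Big(\max_{[0,r]}f\Big)^{\theta}\quad\text{for large }r. \tag{1.1}$$
Here $\mathcal E(r,s)$ is the Bernstein ellipse of $[0,r]$ with parameter $s>1$, and $\theta$ does not depend on $r$. They proved the converse for functions with nonnegative Taylor coefficients.

Other sufficient conditions are due to Roulier and Taylor [12] and to Henry and Roulier [7], who also found that oscillations of $f$ can prevent geometric convergence. Some of these works allow $f$ to have zeros, which we do not. We refer to [5] for a survey, to [14] for overconvergence, and to [15, 18] for recent results on other classes of rational approximants. To our knowledge, no necessary and sufficient condition has been given.

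The value of the rate is a second question. For nonnegative coefficients and $\log f(r)\sim Br^\rho$, Meinardus and Varga [9] obtained
$$2^{-2-1/\rho}\le\limsup\lambda_n(f)^{1/n}\le2^{-1/\rho}, \tag{1.2}$$
where the upper bound comes from Taylor sections. Schönhage [16] found the exact rate $1/3$ for $e^x$.

We answer both questions. For the first, two changes to (1.1) are needed. The interval $[0,r]$ is replaced by the whole sublevel set $\{f\le T\}$, and the ellipse by a hull defined with polynomials of degree $O(\log T)$. The resulting condition characterizes geometric convergence (Theorem 2.4).

Classical theory suggests using a level curve of the Green function instead of this hull. That gives a correct criterion when $f$ has a bounded number of valleys at each level, and it is always correct up to a logarithm (Theorem 2.5). It is nevertheless insufficient in general (Theorem 4.1). The obstruction is arithmetic: a polynomial has an integer number of roots near each valley, and the losses caused by rounding accumulate.

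For the second question, under the assumptions of (1.2) we prove that
$$\lim_{n\to\infty}\lambda_n(f)^{1/n}=\frac{1-s_\rho}{1+s_\rho},$$
where $s_\rho$ is the median of the weight $(1-s^2)^{\rho-1}$ on $[0,1]$ (Theorem 5.1).

Section 2 contains the two scalar criteria, and Section 3 translates them for Hermitian matrices. In Section 4 we construct a function for which the logarithmic loss occurs. The optimal rate is computed and compared with the bound for Taylor sections in Section 5. Standard facts of potential theory are taken from [10, 13].

## 2. The scalar case

Let $\mathbb P_m$ denote the complex polynomials of degree at most $m$, and let $\|\cdot\|_E$ be the uniform norm on $E$. The sublevel sets of $f$ are
$$E_T=E_T(f):=\{x\ge0:\ f(x)\le T\}.$$

### 2.1. Growth of polynomials outside a real set

Let $E\subset\mathbb R$ be compact and contain an interval. For $m\ge1$, define
$$\Phi_m(E,z):=\max\{|P(z)|:\ P\in\mathbb P_m,\ \|P\|_E\le1\},\qquad g_E(z):=\sup_m\frac1m\log\Phi_m(E,z).$$
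The function $g_E$ vanishes on $E$. Outside $E$ it is the Green function with pole at infinity. It decreases when $E$ increases, and we have the Bernstein–Walsh inequality
$$|P(z)|\le\|P\|_E\,e^{mg_E(z)},\qquad P\in\mathbb P_m. \tag{2.1}$$

Choose $m+1$ points of $E$ which maximize the modulus of the Vandermonde determinant (Fekete points). Their Lagrange polynomials $\ell_0,\dots,\ell_m$ satisfy $\|\ell_j\|_E=1$. With $L:=\max_j|\ell_j|$ and $\Lambda:=\sum_j|\ell_j|$, Lagrange's formula gives
$$L\le\Phi_m(E,\cdot)\le\Lambda\le(m+1)L. \tag{2.2}$$

We need two technical results.

**Lemma 2.1.** *Every $z\in\mathbb C$ can be joined to a Fekete point by a path on which $\Lambda\le\Lambda(z)$.*

*Proof.* The $\ell_j$ have real roots, so $\Lambda$ decreases along the vertical segment from $z$ to the real axis. We may thus assume that $z$ is real. Outside the convex hull of the nodes, $\Lambda$ decreases towards them.

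Between two consecutive nodes, $\Lambda$ coincides with a real polynomial $Q=\sum\epsilon_j\ell_j$. The signs $\epsilon_j=\pm1$ alternate, except at these two nodes. Hence $Q$ has at least $m-1$ real roots, and all its roots are real. It is therefore log-concave between the two nodes, and nonincreasing from $z$ towards one of them. ∎

**Lemma 2.2.** *There is an absolute constant $C$ such that, for nonconstant $P\in\mathbb P_m$, $\varrho>0$ and $z\in\mathbb C$,*
$$\int_{|P(\zeta)|=\varrho}\left|\frac{P(\zeta)-P(z)}{\zeta-z}\right||d\zeta|\le Cm^4\max(\varrho,|P(z)|).$$

*Proof.* The left side is subharmonic in $z$, so it suffices to consider $|P(z)|\ge2\varrho$. Write $P(z+w)=\sum c_kw^k$. If $|P(z+w)|=\varrho$, then
$$\tfrac12|c_0|\le\Big|\sum_{k\ge1}c_kw^k\Big|\le\tfrac32|c_0|.$$
The two largest of the numbers $|c_kw^k|$ therefore have ratio at most $2m$. Considering all pairs of indices, we see that $|w|$ lies in one of $O(m^2\log2m)$ intervals $[r,2r]$.

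The curve $|P|=\varrho$ meets each line at most $2m$ times. By Crofton's formula, its length in a disc of radius $2r$ is $O(mr)$. Thus $\int|d\zeta|/|\zeta-z|=O(m^4)$, while the numerator of the integrand is at most $\frac32|P(z)|$. ∎

### 2.2. Construction of the approximation

The polynomial we look for must be close to $f$ on $E_T$ and large on the rest of the half-line. A Hermite–Walsh integral provides the first property, and adding a sum of squares provides the second.

**Proposition 2.3.** *Let $f$ be entire with $f(x)\to\infty$ as $x\to+\infty$. Let $\theta\ge1$ and $k=\lceil4\theta\rceil+8$. There are $C$ and $T_0$ with the following property. If $T\ge T_0$, $1\le m\le\log^2T$, and a compact set $E$ with $E_T\subset E\subset[0,\infty)$ satisfies*
$$\Phi_m(E,z)\le T\ \Longrightarrow\ |f(z)|\le T^\theta,$$
*then $\lambda_{4km}(f)\le C/T$.*

*Proof.* Let $\Omega=\{L<T^{1/2}\}$. By (2.2), $|f|\le T^\theta$ on $\overline\Omega$. The boundary of $\Omega$ consists of finitely many arcs of the curves $|\ell_j|=T^{1/2}$. For $\zeta$ on such an arc, let $P_\zeta$ be the corresponding $\ell_j$. Define
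$$p_0(z):=\frac1{2\pi i}\int_{\partial\Omega}\frac{f(\zeta)}{\zeta-z}\left(1-\frac{P_\zeta(z)^k}{P_\zeta(\zeta)^k}\right)d\zeta .$$
The integrand is a polynomial in $z$, so $p_0\in\mathbb P_{km}$.

If $L(z)\le T^{1/4}$, Lemma 2.2 gives $\int_{\partial\Omega}|d\zeta|/|\zeta-z|=O(m^5)$. By Cauchy's formula,
$$|f(z)-p_0(z)|\le O(m^5)\,T^{\theta-k/4}\le1/T. \tag{2.3}$$
If $L(z)>T^{1/4}$, we combine Lemma 2.2 with $|1-h^k|\le k|1-h|\max(1,|h|)^{k-1}$ and obtain
$$|p_0(z)|\le O(km^5)\,T^\theta L(z)^k\le L(z)^{2k}. \tag{2.4}$$

For real $x$, set
$$p(x):=\operatorname{Re}p_0(x)+T^{-2}\sum_j\ell_j(x)^{4k}.$$
On $E_T$ we have $L\le1$, hence $|p-f|\le2/T$. Now let $x\in[0,\infty)\setminus E_T$, so that $f(x)>T$. If $L(x)\le T^{1/4}$, then $p(x)\ge T-1$ by (2.3). Otherwise $p(x)\ge L(x)^{4k-8}-L(x)^{2k}\ge T$ by (2.4). Since $\min f>0$, the polynomial $p$ is positive on $[0,\infty)$ and $|1/f-1/p|\le C/T$ there. ∎

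### 2.3. Characterization of geometric convergence

**Theorem 2.4.** *A positive, continuous, nonconstant function $f$ on $[0,\infty)$ has geometric convergence if and only if it tends to infinity, extends to an entire function, and satisfies the following condition for some $\theta\ge1$ and all large $T$:*
$$\Phi_{\lceil\theta\log T\rceil}(E_T,z)\le T\ \Longrightarrow\ |f(z)|\le T^\theta. \tag{H}$$

Like (1.1), condition (H) only bounds the modulus of $f$, on a region determined by the real set $E_T$. By (2.2), this region can be located by means of a single Lebesgue function. When $E_T$ is an interval, it lies between two Bernstein ellipses whose parameters do not depend on $T$.

*Proof.* If (H) holds, Proposition 2.3 with $E=E_T$ gives an error $C/T$ in degree $O(\log T)$. This is geometric convergence.

Conversely, let $q>1$ and let $p_n\in\mathbb P_n$ be positive with $|1/f-1/p_n|\le q^{-n}$ on $[0,\infty)$, for large $n$. These polynomials are eventually nonconstant, so $f$ tends to infinity. We shall use the following observation, valid for $x\ge0$ when $q^n\ge2S$:
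$$\min(f(x),p_n(x))\le S\ \Longrightarrow\ \max(f(x),p_n(x))\le2S\ \text{ and }\ |f(x)-p_n(x)|\le2S^2q^{-n}. \tag{2.5}$$

We first apply Bernstein's telescoping argument, as in [8], to the whole set $E_S$. Let $S$ be large and let $N$ be the least integer with $q^N\ge2S$. Where $g_{E_S}\le\frac12\log q$, (2.1) and (2.5) give
$$|p_N|+\sum_{n\ge N}|p_{n+1}-p_n|\le2Sq^{N/2}+4S^2\sum_{n\ge N}q^{-n}q^{(n+1)/2}=O(S^{3/2}).$$
This region contains the Bernstein ellipse with parameter $\sqrt q$ of every interval in $E_S$. These regions thus exhaust the plane, $f$ is entire, and for large $S$
$$g_{E_S}(z)\le\tfrac12\log q\ \Longrightarrow\ |f(z)|\le S^2. \tag{2.6}$$

In particular, there is $\kappa=\kappa(q)>0$ such that $[x,x+h]\subset E_S$ implies $|f|\le S^2$ within distance $\kappa h$ of this interval. Then $[x,x+(1+\kappa)h]\subset E_{S^2}$, and by iteration
$$[x,x+h]\subset E_S\ \Longrightarrow\ |f(z)|\le S^{2^{j+1}}\quad\text{for }|z-x|\le\kappa(1+\kappa)^jh. \tag{2.7}$$

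Now let $m$ be the least integer with $q^m\ge2T^4$, and suppose that $\Phi_m(E_T,z)\le T$ with $z\notin E_T$. By Lemma 2.1 and (2.2), a path joins $z$ to a point $x\in E_T$ with $\Phi_m\le(m+1)T$ along it. Since $\|p_m\|_{E_T}\le2T$, we have $|p_m|\le T^3$ on this path.

By Beurling's estimate, the Green function of a continuum of diameter $d$ is at most $C\sqrt\eta$ within distance $\eta d$ of it, with $C$ absolute. As $m=O(\log T)$, the Bernstein–Walsh inequality for the path gives, for some $\eta=\eta(q)>0$,
$$p_m\le T^3e^{Cm\sqrt\eta}\le T^4\quad\text{on }[x,\ x+\eta|z-x|].$$
By (2.5), this interval lies in $E_{2T^4}$. Applying (2.7) with a fixed $j$ such that $\kappa(1+\kappa)^j\eta\ge1$, we get $|f(z)|\le T^\theta$ with $\theta=\theta(q)$. We enlarge $\theta$ so that $\theta\log T\ge m$. Since $\Phi_m$ increases with $m$, (H) follows. ∎

### 2.4. The Green function condition

The classical counterpart of (H) is the existence of $c>0$ and $\theta\ge1$ such that, for all large $T$,
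$$g_{E_T}(z)\le c\ \Longrightarrow\ |f(z)|\le T^\theta. \tag{G}$$
By (2.6), this condition is necessary for geometric convergence. We call *valleys at level $T$* the components of $E_{2T}$ which meet $E_T$, and denote their number by $\nu(T)$.

**Theorem 2.5.** *Let $f$ be entire, positive on $[0,\infty)$ and tending to infinity there. Assume (G). Then there is $C$ such that, for large $T$,*
$$\nu(T)\le C\log T,\qquad \lambda_n(f)\le C/T\quad\text{for }n\ge C\log T\,\log(2\nu(T)).$$
*In particular, $\lambda_n(f)\le e^{-c'n/\log n}$ for some $c'>0$ and all large $n$. If $\nu(T)$ is bounded, then $f$ has geometric convergence.*

For example, $1+x+e^x\sin^2x$ satisfies (1.1), but it has about $T/\pi$ valleys at level $T$. It therefore violates (G).

The proof rests on a lower bound for $\Phi_m$ which does not involve the lengths of the intervals or of the gaps. Formula (2.9) below follows the treatment of residual polynomials in [3]. The additional ingredient is (2.8).

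**Lemma 2.6.** *Let $E$ be a union of $\nu$ disjoint compact intervals, each of mass at least $1/N$ for the equilibrium measure $\mu$ of $E$. Set $m'=m-1-2N(1+\log\nu)$. Then*
$$\Phi_m(E,z)\ge\frac{e^{m'g_E(z)}}{2(m+1)},\qquad z\in\mathbb C.$$

*Proof.* We may assume $m'>0$. Let $g_E(\cdot,x)$ be the Green function with pole at $x$. We first show that, for $t,x$ in different components of $\mathbb R\setminus E$,
$$g_E(t,x)\le\frac{g_E(t)}{\mu(I)}, \tag{2.8}$$
where $I$ is the interval with endpoints $t$ and $x$.

Take $0<a<g_E(t,x)/g_E(t)$ and set $w=g_E(\cdot,x)-ag_E$. By the maximum principle, every component of $\{w>0\}$ contains $x$. Hence a path joins $t$ to $x$ in this set. By symmetry, we may take it in the closed upper half-plane. Together with its mirror image, it forms a closed curve which winds once around each point of $E\cap I$.

The minimum principle inside this curve gives $w\ge0$ near $E\cap I$. As $w$ vanishes on $E$, it is subharmonic there. Its Riesz measure there is $\omega_x-a\mu$, where $\omega_x$ is the harmonic measure seen from $x$. Thus $a\mu(I)\le1$, which proves (2.8).

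Fix $t\in\mathbb R\setminus E$. Let $Q$ maximize $Q(t)$ among real polynomials in $\mathbb P_m$ with $\|Q\|_E\le1$. The functional $P\mapsto P(t)$ is a combination of at most $m+1$ evaluations on $E$, with coefficients whose moduli sum to its norm [11, Chap. 2]. Since $t\notin E$, exactly $m+1$ nodes are needed, and this representation is Lagrange's formula. At each node, $Q$ is then the sign of the corresponding coefficient.

As in Lemma 2.1, these values change sign at least $m-1$ times. On the interval between or beyond the nodes which contains $t$, the polynomial $Q$ equals their Lebesgue function, so $Q\ge1$ there. Consequently, for $-1<y<1$, all roots of $Q-y$ are real, each component of $\mathbb R\setminus E$ contains at most one, and the component of $t$ contains none.

Let $J=g_{[-1,1]}$. The Riesz measure $\tau$ of $J\circ Q$ is the average of the counting measures of these roots, with respect to the arcsine law in $y$. Since $J\circ Q$ vanishes on $E$, the Riesz decomposition reads
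$$J(Q(t))=(\deg Q)\,g_E(t)-\int_{\mathbb R\setminus E}g_E(t,x)\,d\tau(x). \tag{2.9}$$
The $j$-th component of $\mathbb R\setminus E$ on either side of that of $t$ has $\tau$-mass at most one. By (2.8), it contributes at most $Ng_E(t)/j$ to the integral. As $\deg Q\ge m-1$ and $J(Q(t))\le\log 2Q(t)$, we obtain $\Phi_m\ge\frac12e^{m'g_E}$ on the whole real line.

Finally, factor $\sum\ell_j^2=|P|^2$ on $\mathbb R$, where $P\in\mathbb P_m$ has its roots in the lower half-plane. Then $\|P\|_E\le\sqrt{m+1}$, and $|P|\ge\Phi_m/\sqrt{m+1}$ on $\mathbb R$ by (2.2). The function $\log|P|-m'g_E$ is harmonic with logarithmic growth in the upper half-plane. It is at least $-\log(2\sqrt{m+1})$ on the boundary, hence inside. This gives the result for $\operatorname{Im}z\ge0$, and by symmetry everywhere. ∎

*Proof of Theorem 2.5.* Let $E$ be the union of the valleys at level $T$, and let $\mu$ be its equilibrium measure. By (G), $|f|\le(2T)^\theta$ on $\{g_E\le c\}$. The subharmonic function $J(f/2T)$ vanishes on $E$. The maximum principle thus gives $J(f/2T)\le\frac13Ng_E$ on $\{g_E\le c\}$, for some $N=O(\log T)$.

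We compare normal derivatives on $E$, as for the polynomial Bernstein inequality of [1, 17], and obtain
$$\frac{|f'(x)|}{\sqrt{4T^2-f(x)^2}}\le\frac{\pi N}3\,\frac{d\mu}{dx}\quad\text{a.e. on }E.$$
In each valley, $f$ passes from $T$ to $2T$, so the integral of the left side is at least $\pi/3$. Each valley therefore has mass at least $1/N$, and $\nu(T)\le N$.

Take $m=1+\lceil2N(1+\log\nu(T))+2c^{-1}\log T\rceil$. By Lemma 2.6, $g_E(z)>c$ implies $\Phi_m(E,z)\ge T^2/(2m+2)>T$. Proposition 2.3 now applies, with $2\theta$ in place of $\theta$. ∎

## 3. Approximation of functions of Hermitian matrices

Let $p$ be a nonconstant polynomial, positive on $[0,\infty)$. Adding an arbitrarily small positive constant makes its roots $z_k$ simple. For a positive semidefinite Hermitian matrix $A$, we then have
$$p(A)^{-1}b=\sum_k\frac{y_k}{p'(z_k)},\qquad(A-z_kI)y_k=b, \tag{3.1}$$
and the systems are independent.

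Let $n_f(\varepsilon)$ be the least number of systems in a formula (3.1) such that $\sup_A\|f(A)^{-1}-p(A)^{-1}\|_2<\varepsilon$. The supremum is taken over positive semidefinite Hermitian matrices of all sizes.

**Theorem 3.1.** *As $\varepsilon\to0$, we have $n_f(\varepsilon)=O(\log\frac1\varepsilon)$ if and only if $f$ is entire, tends to infinity on $[0,\infty)$, and satisfies (H). If (H) is replaced by (G), then $n_f(\varepsilon)=O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$.*

*Proof.* By unitary diagonalization, the supremum equals $\|1/f-1/p\|_{[0,\infty)}$. It remains to apply Theorems 2.4 and 2.5. ∎

**Remark 3.2.** This statement concerns approximants with constant numerator, in exact arithmetic. It does not bound the cancellation in (3.1), which is studied for the exponential in [6].

## 4. Integer multiplicities and the logarithmic loss

We now show that (G) cannot replace (H) in Theorem 2.4, and that the general rate in Theorem 2.5 has the right order.

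**Theorem 4.1.** *There is an entire function $f$, positive on $[0,\infty)$ and tending to infinity there, which satisfies (G) and for which $\lambda_d(f)\ge e^{-6d/\log d}$ for infinitely many $d$.*

We obtain $f$ by repeatedly adding narrow valleys to a polynomial. Call a nonconstant polynomial $h$ *$C$-admissible* if it is positive on $[0,\infty)$, $h(0)=1$, and
$$T\ge2,\quad g_{E_T(h)}(z)\le1\ \Longrightarrow\ |h(z)|\le CT^{50}.$$

**Lemma 4.2.** *Let $h$ be $C$-admissible with $C\ge1$, and let $0<\varepsilon<1$. For every large integer $n$, there is a $C(1+\varepsilon)^{51}$-admissible polynomial $F$ such that*

1. *$|F-h|\le\varepsilon$ for $|z|\le1/\varepsilon$, and $|1/F-1/h|\le\varepsilon$ on $[0,\infty)$;*
2. *$\lambda_d(F)\ge e^{-n}/10$ for $d<\frac15n\log n$.*

*Proof.* **Weights.** Set $w_1=S_1=1$, $M_i=w_1+\dots+w_i$ and $\kappa_i=S_i/M_i$. For $1\le i<n$, define
$$w_{i+1}=\frac{\lceil\kappa_i\rceil+\frac12}{\kappa_i},\qquad S_{i+1}=S_i+\lceil\kappa_i\rceil+1 .$$
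Then $\kappa_{i+1}=\kappa_i+1/(2M_{i+1})$. By induction, $1\le\kappa_i\le i$ and $1\le w_i\le\frac52$ for $i\le n$. It follows that $\kappa_n\ge\frac15\log n$, hence
$$S_n\ge\tfrac15n\log n. \tag{4.1}$$
We also set $w_{n+1}=M_n$ and $\mu_i=w_i/M_{n+1}$. Thus $\mu_{n+1}=\frac12$, and $\mu_i\ge1/(5n)$ for all $i$.

**Positions.** Let $\gamma_1=0$ and $\gamma_i=(4n)^i$ for $2\le i\le n+1$. Define real numbers $b_i,b_i'$ by
$$b_{i+1}-b_i=\frac{\gamma_{i+1}-\gamma_i}{M_i},\qquad b_i-b_i'=\frac{\gamma_i}{w_i},\qquad b'_{n+1}=0. \tag{4.2}$$
For a parameter $R$, put
$$x_1=R^{b_{n+1}},\qquad x_i=x_1-R^{b_i}\ \ (i\ge2),\qquad r_i=R^{b_i'}.$$
All limits below are taken as $R\to\infty$ with $n$ fixed. We have $x_{n+1}=0$, $r_{n+1}=1$, and $|x_i-x_j|\sim R^{b_j}$ for $i<j$. Moreover, $r_i/|x_i-x_j|=O(R^{-\delta})$ for $j\ne i$ and some $\delta>0$.

**The polynomial.** Let $h_i(y)=e^n(1+y^2)$ for $i\le n$, and $h_{n+1}=h$. Define
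$$F(z)=\sum_{j=1}^{n+1}h_j\Big(\frac{z-x_j}{r_j}\Big)\prod_{l\ne j}\Big(\frac{z-x_l}{x_j-x_l}\Big)^{2K_l}.$$
Consider the $j$-th product at $z=x_i+r_iy$ with $y$ bounded. If $j=i$, it tends to one. If $j\ne i$, its factors with $l>i$ are bounded, those with $l<i$ grow at most like powers of $R$, and the factor $l=i$ is $O(R^{-2\delta K_i})$. We can therefore choose the integers $K_1,K_2,\dots$ successively, independently of $R$, so that
$$F(x_i+r_iy)\to h_i(y)\quad\text{locally uniformly for }y\in\mathbb C. \tag{4.3}$$

If $x_j$ is the node nearest to $x\ge0$, then $|x-x_l|\ge\frac12|x_j-x_l|$ for all $l$. All terms of $F(x)$ are nonnegative, so
$$F(x)\ge4^{-\sum K_l}\,h_j\big((x-x_j)/r_j\big). \tag{4.4}$$
Thus $F$ is positive on $[0,\infty)$, and it can stay bounded only where one of the variables $(x-x_j)/r_j$ does. Also $F(0)=1$. If $e^{-n}<\varepsilon/2$, then (4.3) and (4.4) give property 1 for large $R$.

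**Admissibility.** Let $D\ge n$ be a bound for $\deg F$, independent of $R$. For $T\ge e^D$, (2.1) gives $|F|\le T^2$ where $g_{E_T(F)}\le1$.

For $2\le T\le e^n/2$ and large $R$, (4.3) and (4.4) show that $E_T(F)\subset E_{(1+\varepsilon)T}(h)$. The corresponding Green regions lie in a fixed compact set, on which $F\to h$. The admissibility of $h$ then gives the required bound.

Let now $e^n/2\le T\le e^D$. Put $Y_i=2\sqrt{Te^{-n}}$ for $i\le n$, and let $Y_{n+1}$ be the largest real root of $h=2T$. For large $R$, uniformly in $T$,
$$E_T(F)\subset E^*:=\bigcup_i\,[x_i-r_iY_i,\ x_i+r_iY_i].$$
Let $v(z)=\sum_j\mu_j\log|z-x_j|$. For bounded $y$,
$$v(x_i+r_iy)=\frac{\log R}{M_{n+1}}\Big(M_ib_i-\gamma_i+\sum_{j>i}w_jb_j\Big)+\mu_i\log|y|+o(1).$$
By (4.2), the expression in parentheses does not depend on $i$. Hence $v_i=v-\frac12\mu_i\log|z-x_i|$ reaches its maximum over $E^*$ on the $i$-th interval. As $v_i$ is the potential of a positive measure of mass less than one, $g_{E^*}\ge v_i-\max_{E^*}v_i$. This gives
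$$g_{E^*}(x_i+r_iy)\ge\tfrac12\mu_i\log(|y|/Y_i)-o(1).$$

By the minimum principle, $\{g_{E^*}\le1\}$ is contained in the union of the discs $|z-x_i|\le r_iY_ie^{4/\mu_i}$. By (4.3), $|F|\le e^n+4Te^{40n}+1$ on the first $n$ discs. On the last one, $|F|\le4Te^{8\deg h}+1$ if $n$ is large. Since $e^n\le2T$, both bounds are less than $T^{50}$ for large $n$.

**Degree of an approximant.** Suppose that property 2 fails along a sequence $R\to\infty$. There are then polynomials $p$ of degree less than $\frac15n\log n$ with $|1/F-1/p|<e^{-n}/10$. For $i\le n$ and $y\in[-1,1]$, (4.3) gives
$$\left|\frac{e^n}{p(x_i+r_iy)}-\frac1{1+y^2}\right|\le\frac1{10}+o(1).$$
Along a subsequence, each $p(x_i+r_iy)$ thus converges to a nonconstant polynomial in $y$. We may also assume that $\deg p$ is constant and that, after labelling the roots $\zeta$ of $p$, the limits
$$e_i(\zeta)=\lim\frac{\log|\zeta-x_i|}{\log R}\in[-\infty,\infty]$$
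exist. Let $N_i(s)$ be the number of roots with $e_i(\zeta)\le s$.

Up to factors depending only on the degree, $\max_{|z-x_i|\le r}|p|$ is the modulus of the leading coefficient times $\prod_\zeta\max(r,|\zeta-x_i|)$. For $r=r_i$, this maximum is bounded above and below. Therefore, for $i\le n$ and $b\ge b_i'$,
$$u_i(b):=\lim\frac{\log\max_{|z-x_i|\le R^b}|p|}{\log R}=\int_{b_i'}^bN_i(s)\,ds .$$

We prove by induction that $N_1(b_i)\ge S_i$ for $i\le n$. For $i=1$, this follows from Hurwitz's theorem, since $b_1=b_1'$.

Assume it for some $i<n$, and let $k$ be the number of roots with $e_{i+1}(\zeta)<b_{i+1}$. The discs of radius $R^{b_{i+1}}$ about $x_1$ and $x_{i+1}$ are each contained in the double of the other. Hence $u_{i+1}(b_{i+1})=u_1(b_{i+1})$, and so
$$k\,(b_{i+1}-b'_{i+1})\ge S_i\,(b_{i+1}-b_i).$$
By (4.2), this gives
$$k\ge\kappa_iw_{i+1}\Big(1-\frac{\gamma_i}{\gamma_{i+1}}\Big)\ge\Big(\lceil\kappa_i\rceil+\frac12\Big)\Big(1-\frac1{4n}\Big)>\lceil\kappa_i\rceil .$$
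Since $k$ is an integer, $k\ge\lceil\kappa_i\rceil+1$. These $k$ roots satisfy $e_1(\zeta)=b_{i+1}$, so they are not counted in $N_1(b_i)$. Thus $N_1(b_{i+1})\ge S_{i+1}$.

We conclude that $\deg p\ge S_n$, which contradicts (4.1). ∎

*Proof of Theorem 4.1.* The polynomial $f_0=1+z$ is $1$-admissible by (2.1). We obtain $f_k$ from $f_{k-1}$ by Lemma 4.2, with parameters $\varepsilon_k$ and $n_k\to\infty$. We choose them successively so that
$$\prod_k(1+\varepsilon_k)^{51}\le2,\qquad\sum_{j>k}\varepsilon_j\le e^{-n_k}/20 .$$
Then $f_k$ converges locally uniformly to an entire function $f$, and $1/f_k$ converges uniformly on $[0,\infty)$. Hence $f$ is positive there and tends to infinity.

For fixed $T\ge2$ and large $k$, we have $E_T(f)\subset E_{2T}(f_k)$. Letting $k\to\infty$ gives $|f|\le2(2T)^{50}$ where $g_{E_T(f)}\le1$, so (G) holds. Finally, $\lambda_d(f)\ge e^{-n_k}/20$ for $d=\lceil\frac15n_k\log n_k\rceil-1$, and $n_k\sim5d/\log d$. ∎

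## 5. Optimal rate of convergence

We return to the functions considered by Meinardus and Varga, under a weaker growth assumption than theirs.

**Theorem 5.1.** *Let $f(z)=\sum a_kz^k$ be entire, with $a_0>0$ and $a_k\ge0$. Suppose that, for some $\rho>0$ and every $x>0$, $\log f(rx)/\log f(r)\to x^\rho$ as $r\to\infty$. Define $s_\rho\in(0,1)$ by*
$$\int_0^{s_\rho}(1-s^2)^{\rho-1}ds=\frac12\int_0^1(1-s^2)^{\rho-1}ds .$$
*Then*
$$\lim_{n\to\infty}\lambda_n(f)^{1/n}=\frac{1-s_\rho}{1+s_\rho}.$$
*This rate is attained by the reciprocals of Lagrange interpolants of $f$ at explicit nodes.*

### 5.1. Setting

Let
$$\beta=\int_0^1u^{\rho-1}(1-u)^{-1/2}du,\qquad\phi(x)=\tfrac12\beta x^\rho .$$
For large $n$, define $r_n$ by $\log f(r_n)=n\beta/2$ and set $f_n(x)=f(r_nx)$. This dilation does not change the approximation errors. By monotonicity, $\frac1n\log f_n\to\phi$ locally uniformly on $[0,\infty)$.

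We use a superposition of equilibrium measures, as in [2]. Let $\sigma$ be the average over $t\in(0,1)$ of the arcsine laws of the intervals $[0,t^{1/\rho}]$. Put $V(x)=\int\log|x-y|\,d\sigma(y)$ and
$$U(x):=\int_0^1g_{[0,t^{1/\rho}]}(x)\,dt=V(x)+C_\rho,\qquad C_\rho=\log4+1/\rho .$$
Since $x\,g_{[0,b]}'(x)=(1-b/x)^{-1/2}$ for $x>b$, we have
$$xU'(x)=\rho x^\rho\int_0^{\min(1,1/x)}u^{\rho-1}(1-u)^{-1/2}du .$$
Hence $U=2\phi$ on $[0,1]$ and $U<2\phi$ on $(1,\infty)$. The substitution $u=1-s^2$ shows that $U-\phi$ increases strictly up to $\xi=1/(1-s_\rho^2)$ and decreases afterwards.

An integration by parts in $t$ gives $U=g_{[0,1]}+xU'/\rho$. As $\xi U'(\xi)=\rho\phi(\xi)$, we obtain
$$\Gamma:=U(\xi)-\phi(\xi)=g_{[0,1]}(\xi)=\log\frac{1+s_\rho}{1-s_\rho},\qquad\phi(1)<\Gamma<\phi(\xi). \tag{5.1}$$

Our nodes $0=x_0<\dots<x_n=1$ are defined by $\sigma([x_{j-1},x_j])=1/n$. Let $\omega(x)=\prod_j(x-x_j)$. The normalized counting measures of the nodes converge to $\sigma$, and $V$ is continuous on $[0,\infty)$. Thus $\frac1n\log|\omega|\le V+o(1)$ locally uniformly there, and $\frac1n\log\omega\to V$ on $(1,\infty)$. On each cell, $|x_j-y|$ is largest at the endpoint farther from $x_j$. Summing over the cells gives
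$$\log|\omega'(x_j)|\ge nV(x_j). \tag{5.2}$$

### 5.2. Proof of Theorem 5.1

*Upper bound.* Let $p\in\mathbb P_n$ interpolate $f_n$ at the nodes. Fix $\xi'\in(1,\xi)$ with $\phi(\xi')>\Gamma$. On the circle $|z|=\xi$, we have $|f_n|\le f_n(\xi)$ and $|\omega|\ge\omega(\xi)$. Hermite's formula therefore gives
$$|f_n(x)-p(x)|\le e^{n(U(x)-\Gamma+o(1))},\qquad0\le x\le\xi'.$$
Since $U-\phi<\Gamma$ on this interval, $p/f_n\to1$ uniformly there. Since $U\le2\phi$, it follows that $|1/f_n-1/p|\le e^{-n\Gamma+o(n)}$ on $[0,\xi']$.

All divided differences of $f_n$ at nonnegative nodes are nonnegative. By Newton's formula, $p$ is nondecreasing on $[1,\infty)$. For $x\ge\xi'$, both $1/p(x)$ and $1/f_n(x)$ are thus positive and at most $e^{-n\phi(\xi')+o(n)}$. Hence $\lambda_n(f)\le e^{-n\Gamma+o(n)}$.

*Lower bound.* Let $p\in\mathbb P_{n-1}$ satisfy $|1/f_n-1/p|\le\lambda$, where we may assume $\lambda\le e^{-n\Gamma}$. By (5.1), $|f_n-p|\le2\lambda f_n^2$ on $[0,1]$ for large $n$. The $n$-th divided difference of $p$ vanishes, so (5.2) gives
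$$f_n[x_0,\dots,x_n]\le2\lambda\sum_j\frac{f_n(x_j)^2}{|\omega'(x_j)|}\le\lambda\,e^{nC_\rho+o(n)}. \tag{5.3}$$

Write $1/\omega(x)=\sum_{k\ge n}h_kx^{-k-1}$ for $x>1$. The sequence $(h_k)$ is a convolution of geometric sequences, and is positive and log-concave. The left side of (5.3) equals $\sum_{k\ge n}a_kr_n^kh_k$. We bound it below by a single term.

Since $\frac1n\log f_n\to\phi$ and $\phi$ is differentiable, Chernoff's bound shows that the series for $f_n(\xi)$ is concentrated on the indices $k=n\xi\phi'(\xi)+o(n)$. One such index $k$ satisfies
$$a_kr_n^k\xi^k=e^{n\phi(\xi)+o(n)}.$$
The same argument for $1/\omega$ provides, for each $x>1$, an index $k_x=nxV'(x)+o(n)$ with $h_{k_x}x^{-k_x}=e^{-nV(x)+o(n)}$.

The function $xV'(x)$ is strictly decreasing on $(1,\infty)$ and equals $\xi\phi'(\xi)$ at $\xi$. For small $\delta>0$ and large $n$, the index $k$ therefore lies between $k_{\xi+\delta}$ and $k_{\xi-\delta}$. At these two indices $j$, we have $h_j\xi^{-j}\ge e^{-n(V(\xi)+O(\delta))}$. By log-concavity, the same bound holds at $k$. Letting $\delta\to0$, we obtain
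$$f_n[x_0,\dots,x_n]\ge e^{n(\phi(\xi)-V(\xi))-o(n)}=e^{n(C_\rho-\Gamma)-o(n)}.$$
With (5.3), this gives $\lambda_{n-1}(f)\ge e^{-n\Gamma-o(n)}$. ∎

### 5.3. Comparison with Taylor sections

Under the assumptions of Theorem 5.1, the number of systems needed in (3.1) is $n_f(\varepsilon)\sim\Gamma^{-1}\log(1/\varepsilon)$. To leading order, it depends on $f$ only through $\rho$. The table compares the optimal rate with the bound (1.2) obtained from Taylor sections.

| $\rho$ | Example of $f(A)^{-1}$ | $s_\rho$ | Taylor bound | Optimal rate |
|---|---|---|---|---|
| $1/2$ | $(\cosh\sqrt A)^{-1}$ | $1/\sqrt2$ | $1/4$ | $3-2\sqrt2\approx0.172$ |
| $1$ | $e^{-A}$ | $1/2$ | $1/2$ | $1/3$ |
| $2$ | $e^{-A^2}$ | $2\sin(\pi/18)$ | $\approx0.707$ | $\approx0.484$ |

In particular, Schönhage's constant is shared by every function in Theorem 5.1 with $\rho=1$, such as $\cosh x$ and $(e^x-1)/x$.

## References

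[1] M. Baran, *Bernstein type theorems for compact sets in $\mathbb R^n$*, J. Approx. Theory 69 (1992).

[2] V. S. Buyarov and E. A. Rakhmanov, *Families of equilibrium measures in an external field on the real axis*, Sb. Math. 190 (1999).

[3] J. S. Christiansen, B. Simon and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, Ramanujan J. 61 (2023).

[4] W. J. Cody, G. Meinardus and R. S. Varga, *Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems*, J. Approx. Theory 2 (1969).

[5] P. Erdős and A. R. Reddy, *Rational approximation*, Adv. Math. 21 (1976).

[6] F. Hecht, S.-M. Kaber, L. Perrin, A. Plagne and J. Salomon, *Parallel approximation of the exponential of Hermitian matrices*, arXiv:2306.16778 (2023).

[7] M. S. Henry and J. A. Roulier, *Geometric convergence of Chebyshev rational approximations on $[0,+\infty)$*, J. Approx. Theory 21 (1977).

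[8] G. Meinardus, A. R. Reddy, G. D. Taylor and R. S. Varga, *Converse theorems and extensions in Chebyshev rational approximation to certain entire functions in $[0,+\infty)$*, Trans. Amer. Math. Soc. 170 (1972).

[9] G. Meinardus and R. S. Varga, *Chebyshev rational approximation to certain entire functions in $[0,+\infty)$*, J. Approx. Theory 3 (1970).

[10] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[11] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[12] J. A. Roulier and G. D. Taylor, *Rational Chebyshev approximation on $[0,+\infty)$*, J. Approx. Theory 11 (1974).

[13] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[14] E. B. Saff and R. S. Varga, *Geometric overconvergence of rational functions in unbounded domains*, Pacific J. Math. 62 (1976).

[15] T. Schmelzer, *The '1/9'-problem for the $\varphi$-functions*, arXiv:2609.14489 (2026).

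[16] A. Schönhage, *Zur rationalen Approximierbarkeit von $e^{-x}$ über $[0,\infty)$*, J. Approx. Theory 7 (1973).

[17] V. Totik, *Polynomial inverse images and polynomial inequalities*, Acta Math. 187 (2001).

[18] F. Xue and T. Zhang, *Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential*, arXiv:2609.21028 (2026).
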